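\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\rk}{\rho_{\mathrm{KKT}}}
\newcommand{\rp}{\rho_{\mathrm{poly}}}

\title{The Price of Local Optimality: Sharp Bounds for Empirical Bayes with Convex and Concave Hyperpriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

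\begin{abstract}
This paper determines how far a Karush--Kuhn--Tucker (KKT) point of the empirical Bayes problem for sparse learning can be from global optimality. For every nondecreasing convex or concave hyperprior, we find the exact worst-case ratio between the normalized cost of a KKT point and the global minimum. We also find the exact threshold for approximating the minimum in polynomial time, assuming $\mathrm{P}\neq\mathrm{NP}$. For a convex hyperprior, both constants depend only on one number $\kappa$, given by the precision of the measurements and the slope of the hyperprior at zero. The first constant grows like $\frac12\sqrt{\kappa}\log\kappa$. It remains sharp for local minimizers that cannot be improved by changing a small fixed fraction of the hyperparameters. The second constant equals $\sqrt{1+\kappa}$ and is achieved by a single convex program. Among the half-generalized Gaussian hyperpriors, half-Laplace is the only one for which either constant is finite.
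\end{abstract}

\section{Introduction}
In many inverse problems the data are too few and too noisy to determine the unknown, and sparsity supplies the missing information. Finding the sparsest solution is NP-hard \cite{Nat}, so one usually works with a substitute, such as $l_1$ regularization \cite{Tib} or a conditionally Gaussian prior with unknown variances. In hierarchical Bayesian methods these variances are estimated jointly with the unknown \cite{CPSS}.

Sparse Bayesian learning (SBL) integrates out the unknown and estimates the variances from the marginal likelihood \cite{Tip,FT}. In \cite{WR,WN} Wipf and coauthors studied its local minima and rewrote it as least squares with a nonseparable penalty, which can be treated by reweighted $l_1$ minimization. For noiseless data with rapidly decaying coefficients, they later showed that spurious minima disappear \cite{WRN}. Recent work provides new iterative schemes \cite{YSS,Bal,Oll} and a large-system analysis \cite{XS}. The empirical Bayes framework (EBF) adds a hyperprior $\exp(-\mh)$ on each variance. The half-Laplace case appears in \cite{BMK,ABCP}.

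In \cite{LDZ} Li, Dong and Zeng studied EBF for a general $\mh$. They showed that the slope $\mh'(0^+)$ sets the threshold at which a variance vanishes, and they analyzed a proximal alternating linearized minimization (PALM) algorithm for convex and concave $\mh$. For convex increasing $\mh$, they showed that every KKT point is a minimizer along each coordinate \cite[Theorem 3.4]{LDZ}. They also noted that such a point need not be a local minimizer, and that it is a global one if $\mh$ has enough curvature to make the whole problem convex.

Little is known between coordinatewise optimality and full convexity. The convexity theorem of Seeger and Nickisch \cite{SN} applies to all forward operators when $\mh(\gamma)+\frac12\log\gamma$ is convex. This forces $\mh(0^+)=+\infty$ and excludes sparse solutions. The inapproximability results for variable selection \cite{FKT} and for separable concave penalties \cite{Chen} do not cover the log-determinant in EBF. To our knowledge, no constant-factor guarantee is known for the KKT points of EBF with a sparsity-promoting hyperprior and a general operator.

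In this work, we find the best possible guarantee, which in combinatorial optimization would be called the locality gap \cite{Arya}. To describe the convex case, let $\sigma$ be the noise precision, suppose that the columns of the operator satisfy $\sigma\|\mathbf f_i\|^2\le L$, and put $\kappa=L/(2\mh'(0^+))$. We prove that the normalized cost of every KKT point is at most
\begin{equation}\label{eq:intro}
\frac{\sqrt{1+\kappa}}{2}\left(1+\sup_{s>0}\frac{s+\kappa\log(1+s)}{s+\kappa s/(1+s)}\right)
\end{equation}
times the global minimum. We construct examples showing that this constant cannot be lowered, even for points that are optimal over all blocks of coordinates of size proportional to the dimension. We then show that one convex program achieves the strictly smaller factor $\sqrt{1+\kappa}$, and that achieving any constant below it is NP-hard. Thus the slope that controls sparsity in \cite{LDZ} also controls global optimality, and curvature has no effect on the worst case. We obtain exact constants for concave hyperpriors as well.

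Section 2 introduces the normalized problem and the two constants. Section 3 proves the bound for KKT points and its sharpness. Section 4 determines the threshold for polynomial-time algorithms, and Section 5 concludes.

\section{Empirical Bayes framework}
Let $\by=\F\bx+\boldsymbol\epsilon$, where $\F=[\mathbf f_1,\dots,\mathbf f_n]\in\mathbb R^{m\times n}$, $m\le n$, and $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^{-1}\I)$. The prior of $\bx$ is $\mathcal N(0,\bG)$ with $\bG=\operatorname{diag}(\bg)$. EBF estimates $\bg\in\mathbb R^n_+$ by minimizing the negative log marginal posterior
\[
\mathcal J(\bg)=\tfrac12\by^\top(\sigma^{-1}\I+\F\bG\F^\top)^{-1}\by+\tfrac12\log\det(\sigma^{-1}\I+\F\bG\F^\top)+\sum_{i=1}^n\mh(\gamma_i).
\]
Throughout the paper, $\mh$ is continuous and nondecreasing on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and either convex or concave. We choose its additive constant so that $\mh(0)=0$.

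Fix $L>0$ and consider all operators with $0<\sigma\|\mathbf f_i\|^2\le L$. We replace $(\F,\by,\bg)$ by $(\sqrt{\sigma/L}\,\F,\sqrt\sigma\,\by,L\bg)$ and set $\phi(g)=2\mh(g/L)$. Then $2\mathcal J+m\log\sigma$ becomes
\begin{equation}\label{eq:E}
\me(\bg)=\by^\top\sS(\bg)^{-1}\by+\log\det\sS(\bg)+\sum_{i=1}^n\phi(\gamma_i),\qquad \sS(\bg)=\I+\F\bG\F^\top .
\end{equation}
From now on, an \emph{instance} is a pair $(\F,\by)$ with $m\le n$, $0<\|\mathbf f_i\|\le1$ and $\by\ne0$. The function $\me$ is positive and coercive on $\mathbb R^n_+$. This normalization gives minimum zero to zero data, as in penalized least squares.

We will use the standard identities (see \cite{WN,YSS} for the first)
\begin{equation}\label{eq:var}
\by^\top\sS^{-1}\by=\min_{\bx}\Big\{\|\by-\F\bx\|^2+\sum_i\frac{x_i^2}{\gamma_i}\Big\}
=\max_{\boldsymbol w}\big\{2\boldsymbol w^\top\by-\boldsymbol w^\top\sS\boldsymbol w\big\}.
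\end{equation}
If $\gamma_i=0$, then $x_i=0$ is imposed and the $i$-th term is omitted. Hadamard's inequality gives
\begin{equation}\label{eq:had}
0\le\log\det\sS=\log\det(\I+\bG^{1/2}\F^\top\F\bG^{1/2})\le\sum_i\log(1+\gamma_i).
\end{equation}
Identical columns enter $\sS$ only through their total variance, so they may be merged in \eqref{eq:var} and \eqref{eq:had}.

The hyperprior enters our results through four numbers:
\begin{gather}
\lambda_0=\phi'(0^+),\qquad \lambda=\inf_{g>0}\frac{\phi(g)}g,\qquad
\mu=\inf_{g>0}\Big(1+\frac1g\Big)\big(\log(1+g)+\phi(g)\big),\notag\\
R=\sup_{0<g\le s}\frac{\log(1+s)/s+\phi(g)/g}{1/(1+s)+\phi'(g)}.\label{eq:R}
\end{gather}
We write $\phi'(0)=\lambda_0$, allow the value $+\infty$, and define
\begin{equation}\label{eq:rho}
\rk=\frac{1+R}2\sqrt{\frac{1+\lambda_0}\lambda},\qquad \rp=\sqrt{\frac\mu\lambda}.
\end{equation}

\begin{lemma}\label{lem:const}
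The following statements hold:
\begin{enumerate}[(I)]
\item $R>1$ and $1+\lambda\le\mu\le1+\lambda_0$. In particular, $\rp<\rk$ whenever $\lambda>0$.
\item If $\phi$ is convex, then $\lambda=\lambda_0$, $\mu=1+\lambda$, and
\begin{equation}\label{eq:Rconvex}
R=\sup_{s>0}\frac{\log(1+s)+\lambda s}{s/(1+s)+\lambda s}.
\end{equation}
If also $\kappa=1/\lambda$ is finite, then $\rp=\sqrt{1+\kappa}$ and $\rk$ equals \eqref{eq:intro}. Moreover, $R\le1+\log(1+\kappa)$, and $R\sim\log\kappa$ as $\kappa\to\infty$.
\item $\rk$ is finite if and only if $\lambda>0$ and $\lambda_0<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lower bound on $\mu$ follows from $\log(1+g)>g/(1+g)$ and $\phi(g)\ge\lambda g$. The upper bound follows by letting $g\to0$.

If $\phi$ is concave, then $\lambda\le\phi'(g)\le\phi(g)/g\le\lambda_0$. Hence $1<R\le(1+\lambda_0)/\lambda$.

If $\phi$ is convex, then $\lambda=\lambda_0\le\phi(g)/g\le\phi'(g)$. The function $z\mapsto(a+z)/(b+z)$ decreases when $a>b>0$, so the supremum over $g$ in \eqref{eq:R} is approached as $g\to0$. This gives \eqref{eq:Rconvex} and $R>1$. The quotient in \eqref{eq:Rconvex} is at most $(1+1/s)\log(1+s)$, and also at most $1+\kappa\log(1+s)/s$. Using the first bound for $s\le\kappa$ and the second for $s\ge\kappa$ gives $R\le1+\log(1+\kappa)$. The choice $s=\kappa/\log\kappa$ gives $R\ge(1-o(1))\log\kappa$. The remaining claims follow from \eqref{eq:rho}.
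\end{proof}

\section{Local and global optimality}
In this section, we show that $\rk$ is the supremum of $\me(\bg^\star)/\min\me$ over all instances and all their KKT points.

\subsection{An upper bound for KKT points}
At a given $\bg$, let
\[
\bu=\sS^{-1}\by,\qquad p_i=\mathbf f_i^\top\bu,\qquad q_{ij}=\mathbf f_i^\top\sS^{-1}\mathbf f_j,\qquad q_i=q_{ii}\le1.
\]
As in \cite[Section 3.1]{LDZ}, we have $\partial\me/\partial\gamma_i=q_i-p_i^2+\phi'(\gamma_i)$, and the sum of the first two terms of \eqref{eq:E} has second derivatives $2p_ip_jq_{ij}-q_{ij}^2$. The KKT conditions are
\begin{equation}\label{eq:KKT}
p_i^2\le q_i+\phi'(\gamma_i)\quad\text{for all } i,\qquad\text{with equality if }\gamma_i>0.
\end{equation}
We also set
\[
D=\sum_i\gamma_iq_i=\operatorname{Tr}(\I-\sS^{-1}),\qquad P=\sum_i\phi(\gamma_i),\qquad W=\sum_i\gamma_i\phi'(\gamma_i),
\]
and $B=\min\{P,W\}$. Thus $B=P$ for convex $\phi$, and $B=W$ for concave $\phi$.

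\begin{lemma}\label{lem:spec}
If $\rk<\infty$, then $\log\det\sS+P\le R\,(D+B)$ for every $\bg\in\mathbb R^n_+$.
\end{lemma}
\begin{proof}
Let $\psi(s)=\log(1+s)-Rs/(1+s)$ and $\mathbf A=\bG^{1/2}\F^\top\F\bG^{1/2}$. Then $A_{ii}\le\gamma_i$ and $\log\det\sS-RD=\operatorname{Tr}\psi(\mathbf A)$. We must show that $\operatorname{Tr}\psi(\mathbf A)\le RB-P$.

If $\phi$ is convex, then \eqref{eq:Rconvex} gives $\psi(s)\le(R-1)\lambda s$. Hence $\operatorname{Tr}\psi(\mathbf A)\le(R-1)\lambda\sum_i\gamma_i\le(R-1)P$.

Now let $\phi$ be concave. The ratio $\psi(s)/s$ is negative near zero, positive for large $s$, and tends to zero at infinity. It therefore has a positive maximum at some $s_*$, where $\psi'(s_*)=\psi(s_*)/s_*$. We have
\[
\psi'(s)=\frac{1+s-R}{(1+s)^2},\qquad \psi''(s)=\frac{2R-1-s}{(1+s)^3}.
\]
Since $\psi$ is strictly convex on $[0,2R-1]$ and $\psi(0)=0$, we get $s_*\ge2R-1$. On $[s_*,\infty)$ the function $\psi$ is thus increasing and concave, and $\psi(s)/s$ decreases. It follows that
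\[
\bar\psi(g)=g\sup_{s\ge g}\frac{\psi(s)}s,\qquad\bar\psi(0)=0,
\]
is linear on $[0,s_*]$ and equals $\psi$ beyond $s_*$. It is an increasing concave majorant of $\psi$. Furthermore, \eqref{eq:R} gives $\bar\psi(g)\le Rg\phi'(g)-\phi(g)$. Applying Jensen's inequality to each diagonal entry yields
\[
\operatorname{Tr}\psi(\mathbf A)\le\operatorname{Tr}\bar\psi(\mathbf A)\le\sum_i\bar\psi(A_{ii})\le\sum_i\bar\psi(\gamma_i)\le RW-P.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every instance, every KKT point $\bg^\star$ satisfies $\me(\bg^\star)\le\rk\min\me$.
\end{theorem}
\begin{proof}
We may assume $\rk<\infty$. Put $t=\sqrt{\lambda/(1+\lambda_0)}\in(0,1)$. Evaluate $\bu,p_i,D,P,W,B$ at $\bg^\star$, and let $U=\|\bu\|^2$. By \eqref{eq:KKT},
\begin{equation}\label{eq:yu}
\by^\top\bu=\bu^\top\sS(\bg^\star)\bu=U+\sum_i\gamma_i^\star p_i^2=U+D+W.
\end{equation}
Let $\bg\in\mathbb R^n_+$ be arbitrary. Taking $\boldsymbol w=t\bu$ in \eqref{eq:var} and dropping the log-determinant gives
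\begin{equation}\label{eq:dual}
\me(\bg)\ge2t\,\by^\top\bu-t^2U+\sum_i\big(\phi(\gamma_i)-t^2p_i^2\gamma_i\big).
\end{equation}

We claim that the last sum is at least $-t^2(W-B)$. If $\phi$ is concave, then $t^2p_i^2\le t^2(1+\lambda_0)=\lambda$, so every term is nonnegative. If $\phi$ is convex, then $t^2=(1-t^2)\lambda$, and
\begin{align*}
t^2p_i^2&\le t^2\big(1+\phi'(\gamma_i^\star)\big)=(1-t^2)\lambda+t^2\phi'(\gamma_i^\star),\\
\phi(\gamma_i)&\ge(1-t^2)\lambda\gamma_i+t^2\big(\phi(\gamma_i^\star)+\phi'(\gamma_i^\star)(\gamma_i-\gamma_i^\star)\big).
\end{align*}
The $i$-th term is therefore at least $-t^2(\gamma_i^\star\phi'(\gamma_i^\star)-\phi(\gamma_i^\star))$, which proves the claim.

Since $2t-t^2\ge t$, \eqref{eq:yu} and \eqref{eq:dual} give
\[
\me(\bg)\ge t\,(U+W-B)+2t\,(D+B).
\]
On the other hand, \eqref{eq:yu} and Lemma \ref{lem:spec} give
\[
\me(\bg^\star)\le(U+W-B)+(1+R)(D+B).
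\]
As $R>1$, we conclude that $\me(\bg^\star)\le\frac{1+R}{2t}\me(\bg)=\rk\,\me(\bg)$.
\end{proof}

\subsection{Sharpness of the bound}
The examples contain two families of columns. The KKT point spreads the variance over a large family. A much smaller family represents the data at a lower cost, but each of its columns lies just below the activation threshold.

\begin{theorem}\label{thm:sharp}
Let $0<\rho<\rk$. Then the following statements hold:
\begin{enumerate}[(I)]
\item There are arbitrarily large instances with unit columns and a KKT point $\bg^\star$ such that $\me(\bg^\star)>\rho\min\me$.
\item If $\phi$ is convex, these instances can be chosen so that $\bg^\star$ is a local minimizer, and $\me(\bg)\ge\me(\bg^\star)$ for every $\bg\in\mathbb R^n_+$ that differs from $\bg^\star$ in at most $c_0n$ coordinates. Here $c_0>0$ depends only on $\phi$ and $\rho$.
\end{enumerate}
\end{theorem}
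\begin{proof}
Proof of (I). Choose $0<g\le s$, $\lambda'>\lambda$, and $z>0$ with $z^2<1+\lambda_0$, such that
\begin{equation}\label{eq:choice}
\frac z{2\sqrt{\lambda'}}\left(1+\frac{\log(1+s)/s+\phi(g)/g}{1/(1+s)+\phi'(g)}\right)>\rho.
\end{equation}
For convex $\phi$ the supremum in \eqref{eq:R} is approached as $g\to0$, so in that case we take $s/g$ to be an integer. Fix $g'>0$ with $\phi(g')\le\lambda'g'$. We will choose a small $\delta>0$, then a small $\varepsilon>0$, and then let an odd integer $d$ tend to infinity. Put $k=\lceil ds/g\rceil$ and $N=\lceil\varepsilon d\rceil$.

Let $\mathbf\Pi$ be an orthogonal projection of rank $d$ on $\mathbb R^k$ with constant diagonal and $\mathbf\Pi\one=\one$. For convex $\phi$, we take the averaging over $d$ blocks of length $s/g$. Otherwise, we take the circulant projection onto the frequencies $0,\pm1,\dots,\pm(d-1)/2$. The matrix
\[
\mathbf G=(1-\delta)\frac kd\,\mathbf\Pi+\delta\,\one\one^\top
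\]
is positive semidefinite, with rank $d$ and unit diagonal. Write $\mathbf G=\F_0^\top\F_0$ with $\F_0\in\mathbb R^{d\times k}$. The columns of $\F_0$ form the first family. We regard them as vectors in $\mathbb R^m=\mathbb R^d\oplus\mathbb R^{N-1}$. The point $\bg^\star$ gives variance $g$ to each of them, and zero to the columns added below.

Put $c=\sqrt{\delta+(1-\delta)/d}$ and $\mathbf e=\F_0\one/(kc)$. Since $\mathbf G\one=kc^2\one$, we have
\[
\|\mathbf e\|=1,\qquad\F_0^\top\mathbf e=c\one,\qquad\sS(\bg^\star)\mathbf e=(1+gkc^2)\mathbf e.
\]
The other eigenvalues of $\sS(\bg^\star)$ are $1+(1-\delta)gk/d$, with multiplicity $d-1$, and $1$. The matrix $\F_0^\top\sS(\bg^\star)^{-1}\F_0=\mathbf G(\I+g\mathbf G)^{-1}$ is a linear combination of $\mathbf\Pi$ and $\one\one^\top$. It thus has a constant diagonal $q$, and taking the trace shows that
\[
q\to q_0:=\frac{1-\delta}{1+(1-\delta)s}\qquad(d\to\infty).
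\]
Define $p=\sqrt{q+\phi'(g)}$, $\bu=(p/c)\mathbf e$ and $\by=\sS(\bg^\star)\bu$. Then \eqref{eq:KKT} holds with equality on the first family. Moreover, $\by^\top\bu=p^2(c^{-2}+gk)$, so
\begin{equation}\label{eq:bad}
\frac{\by^\top\bu}{ds}\to q_0+\phi'(g),\qquad
\frac{\me(\bg^\star)}{\by^\top\bu}\to1+\frac{\log(1+(1-\delta)s)/s+\phi(g)/g}{q_0+\phi'(g)}.
\end{equation}

Next, let $a=zc/p$. Since $a^2\to z^2\delta/(q_0+\phi'(g))$, for small $\delta$ and large $d$ we have $a^2<1/2$ and $z^2<1-a^2+\lambda_0$. Let $\mathbf w_1,\dots,\mathbf w_N\in\mathbb R^{N-1}$ be unit vectors with pairwise inner products $-1/(N-1)$. Their sum is zero. Set
\[
\mathbf h_j=a\mathbf e+\sqrt{1-a^2}\,\mathbf w_j,\qquad X=\frac{\by^\top\bu}z,\qquad r=\Big\lceil\frac X{\sqrt{\lambda'}\,Ng'}\Big\rceil.
\]
The second family consists of $r$ copies of each $\mathbf h_j$. Thus $m\le n=k+rN=O(d)$. Since $\mathbf h_j^\top\bu=z$ and $\mathbf h_j^\top\sS(\bg^\star)^{-1}\mathbf h_j\ge1-a^2$, the inequality in \eqref{eq:KKT} is strict on this family. Hence $\bg^\star$ is a KKT point.

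Observe that $\by=aX\mathbf e=(X/N)\sum_j\mathbf h_j$. Give variance $g'$ to every column of the second family and zero to the first. The total variance $T=rNg'$ lies between $X/\sqrt{\lambda'}$ and $X/\sqrt{\lambda'}+Ng'$. By \eqref{eq:var} and \eqref{eq:had}, for large $d$,
\[
\min\me\le\frac{X^2}T+N\log\Big(1+\frac TN\Big)+\lambda'T
\le\Big(\frac{2\sqrt{\lambda'}}z+C\varepsilon\log\frac1\varepsilon\Big)\by^\top\bu,
\]
where $C$ is independent of $\varepsilon$ and $d$. Together with \eqref{eq:choice} and \eqref{eq:bad}, this proves (I) once $\delta$ and $\varepsilon$ are small enough.

Proof of (II). Replace each $\phi(\gamma_i)$ in $\me$ by its tangent line at $\gamma_i^\star$. This gives a minorant $\me^-$ that agrees with $\me$ at $\bg^\star$, so it suffices to prove both claims for $\me^-$. The minorant depends only on the total variances $\xi_i$ of the $d+N$ distinct columns. On the first family, $\xi_i^\star=s$ and the tangent has slope $l_i=\phi'(g)$. On the second, $\xi_i^\star=0$ and $l_i=\lambda_0$. Below, $p_i$ and $q_{ij}$ refer to the distinct columns at $\bg^\star$, and all constants are independent of $d$.

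The distinct columns of the first family have Gram matrix $(1-\delta)\I+\delta\one\one^\top$. Hence $(q_{ij})=q_0\I+\theta\one\one^\top$ on this family, where $0<\theta<1/(sd)$. The corresponding Hessian of $\me^-$ is
\[
q_0(2p^2-q_0-2\theta)\,\I+\theta(2p^2-\theta)\,\one\one^\top.
\]
It is positive definite because $p^2\ge q=q_0+\theta$. The partial derivatives on the second family are strictly positive. Therefore $\boldsymbol\xi^\star$ is a strict local minimizer of $\me^-$.

Now change the variables in an index set $J$ by amounts $\Delta_i\ge-\xi_i^\star$. Define
\[
\tau_i=\frac{\Delta_i}{1+q_i\Delta_i},\qquad\mathbf T=\operatorname{diag}(\tau_i)_{i\in J},
\]
and let $\mathbf Z$ be the off-diagonal part of $(q_{ij})_{i,j\in J}$. For large $d$, both $q_i$ and $1-q_i\xi_i^\star$ are bounded below by a positive constant, so the $\tau_i$ are uniformly bounded. The $p_i$ are bounded too. The off-diagonal entries $q_{ij}$ take the three values
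\[
\theta,\qquad\frac{ac}{1+gkc^2},\qquad\frac{a^2}{1+gkc^2}-\frac{1-a^2}{N-1}.
\]
All three are $O(1/d)$. Thus $\|\mathbf Z\|=O(c_0)$ when $|J|\le c_0n$, and we may assume $\|\mathbf{TZ}\|\le1/2$. The Woodbury and determinant identities show that $\me^-$ changes by
\begin{equation}\label{eq:block}
\sum_{i\in J}\big[\log(1+q_i\Delta_i)-p_i^2\tau_i+l_i\Delta_i\big]
+\log\det(\I+\mathbf{TZ})+\mathbf p_J^\top\mathbf{TZ}(\I+\mathbf{TZ})^{-1}\mathbf T\mathbf p_J.
\end{equation}
By \eqref{eq:KKT}, $p_i^2\tau_i\le(q_i+l_i)\tau_i$. Also $\Delta_i\ge\tau_i$ and $l_i\ge0$. Each bracket is therefore at least
\[
-\log(1-q_i\tau_i)-q_i\tau_i\ge c_1\tau_i^2
\]
for a constant $c_1>0$. Since $\operatorname{Tr}(\mathbf{TZ})=0$, the power series of the logarithm gives $|\log\det(\I+\mathbf{TZ})|\le\|\mathbf{TZ}\|_F^2\le\|\mathbf Z\|^2\|\boldsymbol\tau\|^2$. The last term of \eqref{eq:block} has absolute value at most $2\|\mathbf Z\|\max_ip_i^2\,\|\boldsymbol\tau\|^2$. Hence \eqref{eq:block} is nonnegative when $c_0$ is small.
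\end{proof}

\begin{remark}
In these examples $\me(\bg^\star)$ is of order $n$. For $\rho>1$, the marginal posterior density at $\bg^\star$ is thus exponentially smaller in $n$ than at the mode. By (II), strengthening the coordinatewise optimality of \cite[Theorem 3.4]{LDZ} to local optimality, or to optimality over blocks of size $o(n)$, would not improve Theorem \ref{thm:upper}.
\end{remark}

\subsection{Generalized Gamma hyperpriors}
The generalized Gamma densities with a finite positive value at zero are the half-generalized Gaussians, for which $\mh(\gamma)=(\gamma/\beta)^\zeta$ with $\zeta>0$. Table \ref{tab} lists their constants. The role of $\rp$ is established in Section 4.

\begin{table}[ht]
\centering
\caption{Worst-case ratios for common hyperpriors, with $\kappa=\beta L/2$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Hyperprior & $\lambda_0$ & $\lambda$ & $\rk$ & $\rp$\\
\midrule
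None (SBL) & $0$ & $0$ & $\infty$ & $\infty$\\
$\zeta>1$ (e.g., half-Gaussian) & $0$ & $0$ & $\infty$ & $\infty$\\
$\zeta=1$ (half-Laplace) & $1/\kappa$ & $1/\kappa$ & \eqref{eq:intro} & $\sqrt{1+\kappa}$\\
$0<\zeta<1$ & $\infty$ & $0$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}\label{ex:laplace}\textbf{Half-Laplace hyperprior.}
Here $\phi$ is linear, so identical columns can be merged without changing $\me$. The instances of Theorem \ref{thm:sharp} then have no repeated columns, and $\bg^\star$ is a strict local minimizer. It has $d$ nonzero entries, although $\lceil\varepsilon d\rceil$ columns represent $\by$ exactly.

This point traps PALM \cite[Algorithm 4.1]{LDZ}, taken with pruning threshold zero. Indeed, the update of $\gamma_i$ lies between $\gamma_i$ and $\gamma_i|p_i|/\sqrt{q_i+\lambda}$. So the update map fixes $\bg^\star$ and is continuous there. Choose a closed ball about $\bg^\star$ on which it is the unique minimizer, and a smaller open ball that is mapped into the first. Let $c_2>\me(\bg^\star)$ be the minimum of $\me$ between the two balls. Since PALM does not increase $\me$, the part of the smaller ball where $\me<c_2$ is invariant. Hence, from an open set of positive initial points, all iterates have cost above $\rho\min\me$.
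\end{example}

\begin{example}\textbf{Half-Gaussian hyperprior.}
Here $\rk=\infty$ for every $\beta$, however large the curvature $2/\beta^2$ is. This is consistent with \cite[Remark 3.5]{LDZ}, where the required curvature depends on the instance. Dividing a variance among many copies of one column makes its quadratic cost arbitrarily small, so no fixed curvature works for all operators.
\end{example}

\section{Algorithms and computational limits}
In this section, we show that $\rp$ is the threshold for approximating $\min\me$ in polynomial time. The function $\phi$ is fixed, and $\F$ and $\by$ have rational entries. For the algorithms, we assume that $\phi$ and $\phi'$ can be evaluated to any prescribed accuracy in polynomial time.

\subsection{Initialization by a convex program}
For a convex hyperprior we replace the log-determinant by a linear upper bound, as in one step of the reweighting scheme in \cite{WN}. For a concave hyperprior we round a Lasso solution, following the idea of Maurey's sampling argument \cite{Pis}.

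\begin{theorem}\label{thm:alg}
Let $\lambda>0$ and $\rho>\rp$. Then a point $\bg$ with $\me(\bg)\le\rho\min\me$ can be computed in deterministic polynomial time.
\end{theorem}
\begin{proof}
First let $\phi$ be convex. By \eqref{eq:had}, $\me$ is bounded above by the convex function
\begin{equation}\label{eq:U}
\mathcal U(\bg)=\by^\top\sS(\bg)^{-1}\by+\sum_i\big(\gamma_i+\phi(\gamma_i)\big).
\end{equation}
Put $t=1/\rp=\sqrt{\lambda/(1+\lambda)}$. For every $\bg$ we have $\sS(t\bg)\succeq t\,\sS(\bg)$ and
\[
t\gamma_i+\phi(t\gamma_i)\le t(1+1/\lambda)\phi(\gamma_i)=\phi(\gamma_i)/t.
\]
Hence $\mathcal U(t\bg)\le\me(\bg)/t$, and $\min\mathcal U\le\rp\min\me$. The minimizers of $\mathcal U$ lie in $[0,\|\by\|^2]^n$. Moreover, $\min\mathcal U\ge\min\{1,\|\by\|^2/2\}$, because $\sS(\bg)\preceq2\I$ when $\sum_i\gamma_i\le1$. The ellipsoid method \cite{GLS} therefore minimizes $\mathcal U$ to any fixed relative accuracy in polynomial time.

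Now let $\phi$ be concave, and put $K(g)=\log(1+g)+\phi(g)$. By the definition of $\mu$, there are positive rational constants $g,c,w$ such that
\[
2\sqrt\mu\le c\Big(1+\frac1g\Big)+\frac{K(g)}c\le w\le2\rho\sqrt\lambda.
\]
Compute a minimizer $\bx$ of $\mathcal L_w(\bx)=\|\by-\F\bx\|^2+w\|\bx\|_1$, which is a convex quadratic program. From \eqref{eq:var} and $x^2/\gamma+\lambda\gamma\ge2\sqrt\lambda|x|$ we get $\min\me\ge\min\mathcal L_{2\sqrt\lambda}$. Thus $\mathcal L_w(\bx)\le\rho\min\me$.

Round each $x_i$ independently to one of the two adjacent multiples of $c$, so that the result $\hat x_i$ has mean $x_i$. Then $\mathbb E|\hat x_i|=|x_i|$ and $\operatorname{Var}\hat x_i\le c|x_i|$. Since $\|\mathbf f_i\|\le1$, it follows that $\mathbb E\,\mathcal L_{w-c}(\hat\bx)\le\mathcal L_w(\bx)$. The method of conditional expectations finds an outcome with $\mathcal L_{w-c}(\hat\bx)\le\mathcal L_w(\bx)$.

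Set $\gamma_i=g|\hat x_i|/c$. Concavity gives $K(jg)\le jK(g)$ for integers $j\ge0$. Hence \eqref{eq:var} and \eqref{eq:had} yield
\[
\me(\bg)\le\|\by-\F\hat\bx\|^2+\Big(\frac cg+\frac{K(g)}c\Big)\|\hat\bx\|_1\le\mathcal L_{w-c}(\hat\bx)\le\rho\min\me.\qedhere
\]
\end{proof}

\begin{remark}
PALM does not increase the cost \cite[Theorem 4.2]{LDZ}, so it inherits the guarantee of its initial point. For a convex hyperprior one can start from the minimizer of \eqref{eq:U}, perturbed slightly to make it positive. In the half-Laplace case, this lowers the worst-case factor from about $\frac12\sqrt\kappa\log\kappa$ in Example \ref{ex:laplace} to about $\sqrt\kappa$.
\end{remark}

\subsection{Hardness of approximation}
We reduce from Smooth Label Cover, a problem introduced by Khot \cite{Khot}. Its input is a regular graph $(V,E)$ and a map $\pi_{e,v}:\Sigma\to\Sigma'$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $(a_v)\in\Sigma^V$ \emph{satisfies} the edge $e=vv'$ if $\pi_{e,v}(a_v)=\pi_{e,v'}(a_{v'})$. The input is \emph{$\eta$-smooth} if, for every vertex $v$ and all labels $a\ne a'$, at most an $\eta$ fraction of the edges $e\ni v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.

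\begin{theorem}[\cite{GRSW}; see also \cite{BRS}]\label{thm:LC}
For every $\eta>0$ there are finite sets $\Sigma,\Sigma'$ such that it is NP-hard to distinguish between the following cases for $\eta$-smooth inputs:
\begin{itemize}
\item[] \emph{(Yes)} Some labeling satisfies all edges.
\item[] \emph{(No)} Every labeling satisfies at most $\eta|E|$ edges.
\end{itemize}
\end{theorem}

Because our columns have bounded norm, constraints cannot be enforced by large weights. Instead, a satisfying labeling will produce columns that cancel exactly outside a few rows. In the (No) case, the columns used by any low-cost point will behave almost as if they were orthogonal.

\begin{theorem}\label{thm:hard}
Let $1<\rho<\rp$. Given a rational instance and a rational $\vartheta>0$, it is NP-hard to distinguish $\min\me\le\vartheta$ from $\min\me>\rho\vartheta$. In particular, if $\lambda=0$, then approximating $\min\me$ within any constant factor is NP-hard.
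\end{theorem}
\begin{proof}
Choose $\lambda'>\lambda$ and a rational $\delta\in(0,\frac12]$ with $(1-\delta)^3\sqrt{\mu/\lambda'}>\rho$. Fix $g'>0$ with $\phi(g')\le\lambda'g'$. Let $X$ be a large integer constant, and set
\[
r=\Big\lceil\frac X{g'\sqrt{\lambda'}}\Big\rceil,\qquad M=\frac{128\sqrt\mu\,X}\delta,\qquad\eta=\frac{\delta^3}{8M^2}.
\]
Take an input from Theorem \ref{thm:LC}, and let $d$ be the degree of its graph. Choose a rational $h>0$ such that $\ell=dh^2$ lies in $[1-\delta,1-\delta^2]$.

The rows of $\F$ are indexed by $V\cup(E\times\Sigma')$. For each $i=(v,a)\in V\times\Sigma$ we define a column with entry $\delta$ in row $v$, entry $\pm h$ in row $(e,\pi_{e,v}(a))$ for each $e\ni v$, and zeros elsewhere. The sign is $+$ at one endpoint of $e$ and $-$ at the other. Each column has squared norm $\delta^2+\ell\le1$. We repeat it $\max\{r,m\}$ times, so that $m\le n$. The vector $\by$ equals $\delta X$ on the rows in $V$ and zero elsewhere. This construction takes polynomial time.

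In the (Yes) case, $\by$ is $X$ times the sum of the columns $(v,a_v)$. Give variance $g'$ to $r$ copies of each of these columns, and put $T=rg'$. Then \eqref{eq:var} and \eqref{eq:had} give
\begin{equation}\label{eq:yes}
\frac{\min\me}{|V|}\le\frac{X^2}T+\log(1+T)+\lambda'T=2\sqrt{\lambda'}\,X+O(\log X).
\end{equation}
We will show that in the (No) case
\begin{equation}\label{eq:no}
\frac{\min\me}{|V|}\ge2(1-\delta)^3\sqrt\mu\,X-\frac\mu{\delta^2}-1.
\end{equation}
For large $X$, these two bounds prove the theorem, with $\vartheta$ a fixed rational multiple of $|V|$.

To prove \eqref{eq:no}, it suffices to consider a point of cost $\me\le2\sqrt\mu X|V|$. Merge the copies of each column $i$. Let $\gamma_i$ be their total variance, and let $\bx$ attain the minimum in \eqref{eq:var}. Indices with $\gamma_i=0$ are omitted below. Define $\hat\phi(g)=\lambda g$ if $\phi$ is convex, and $\hat\phi=\phi$ if $\phi$ is concave. The hyperprior cost of the copies of column $i$ is at least $\hat\phi(\gamma_i)$; in the concave case this is subadditivity. By the definition of $\mu$ and Lemma \ref{lem:const}(II),
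\begin{equation}\label{eq:mu}
\log(1+\gamma_i)+\hat\phi(\gamma_i)\ge\mu\nu_i,\qquad\text{where }\nu_i=\frac{\gamma_i}{1+\gamma_i}.
\end{equation}

\emph{Step 1: splitting the cost over the edges.}
Let $I_e$ be the set of columns that belong to the endpoints of $e$. It is partitioned into classes $I_{e,b}$, $b\in\Sigma'$, according to the row $(e,b)$ in which a column is nonzero. Put
\[
\Lambda_e=\sum_b\log\Big(1+\sum_{i\in I_{e,b}}\gamma_i\Big).
\]
Let $\mathbf z_{e,b}$ have entries $\pm\sqrt{\gamma_i}$ on $I_{e,b}$, with the signs used in $\F$, and zeros elsewhere. Set $\mathbf A_e=\sum_b\mathbf z_{e,b}\mathbf z_{e,b}^\top$ and $\mathbf A=d^{-1}\sum_e\mathbf A_e$. Then $\bG^{1/2}\F^\top\F\bG^{1/2}\succeq\ell\mathbf A$. Since the classes are disjoint, $\log\det(\I+\mathbf A_e)=\Lambda_e$.

Let $(\theta_{e,j},\mathbf v_{e,j})$ be orthonormal eigenpairs of $\mathbf A_e$ on $\mathbb R^{I_e}$. Each index lies in exactly $d$ sets $I_e$. The eigenvalue belonging to a unit eigenvector $\mathbf v$ of $\mathbf A$ is therefore a convex combination of the $\theta_{e,j}$, with weights $(\mathbf v^\top\mathbf v_{e,j})^2/d$. Applying Jensen's inequality and summing over an eigenbasis of $\mathbf A$ gives $\log\det(\I+\mathbf A)\ge d^{-1}\sum_e\Lambda_e$. As $\log(1+\ell s)\ge\ell\log(1+s)$, we obtain
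\begin{equation}\label{eq:logdet}
\log\det\sS\ge\frac\ell d\sum_e\Lambda_e.
\end{equation}
Together with \eqref{eq:var}, this gives $\me\ge(\ell/d)\sum_e\me_e$, where
\[
\me_e=\sum_{v\in e}\delta^2(X-\bar x_v)^2+\sum_b\Big(\sum_{i\in I_{e,b}}\pm x_i\Big)^2+\Lambda_e+\sum_{i\in I_e}\Big(\frac{x_i^2}{\gamma_i}+\hat\phi(\gamma_i)\Big)\ge0
\]
and $\bar x_v=\sum_ax_{v,a}$.

\emph{Step 2: few vertices use many labels.}
Call $v$ \emph{heavy} if $\sum_a\nu_{v,a}>M$, and \emph{light} otherwise. For a heavy $v$, choose $0\le\nu'_a\le\nu_{v,a}$ with $\sum_a\nu'_a=M$. Note that $\nu'_a\le\min\{1,\gamma_{v,a}\}$. Using $\log(1+s)\ge s-s^2/2$ and smoothness, we find
\[
\frac1d\sum_{e\ni v}\Lambda_e\ge M-\frac1{2d}\sum_{e\ni v}\sum_b\Big(\sum_{a:\,\pi_{e,v}(a)=b}\nu'_a\Big)^2\ge M-\frac{M+\eta M^2}2\ge\frac M4.
\]
By \eqref{eq:logdet} and $\ell\ge\frac12$, there are at most $16\me/M\le\delta|V|/4$ heavy vertices. By regularity, at most $\delta|E|/2$ edges have a heavy endpoint.

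\emph{Step 3: most edges have few collisions.}
Let
\[
C_e=\sum_b\ \sum_{i,j\in I_{e,b},\ i\ne j}\nu_i\nu_j,
\]
where the pairs are ordered. We bound the sum of $C_e$ over the edges with two light endpoints. By smoothness, the pairs within a single vertex contribute at most $\eta M^2d|V|=2\eta M^2|E|$. For the other pairs, label the vertices independently so that a light vertex $v$ receives the label $a$ with probability at least $\nu_{v,a}/M$. The expected number of satisfied edges is at most $\eta|E|$. So these pairs also contribute at most $2\eta M^2|E|$.

By Markov's inequality, at most $4\eta M^2|E|/\delta^2=\delta|E|/2$ of these edges have $C_e>\delta^2$. With Step 2, we conclude that at least $(1-\delta)|E|$ edges have $C_e\le\delta^2$.

\emph{Step 4: the cost of an edge with $C_e\le\delta^2$.}
Expand the squares and use $1+1/\gamma_i=1/\nu_i$. By the Cauchy--Schwarz inequality, the cross terms total at most $\sqrt{C_e}\sum_{i\in I_e}x_i^2/\nu_i$ in absolute value. Hence
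\[
\sum_b\Big(\sum_{i\in I_{e,b}}\pm x_i\Big)^2+\sum_{i\in I_e}\frac{x_i^2}{\gamma_i}\ge(1-\delta)\sum_{i\in I_e}\frac{x_i^2}{\nu_i}.
\]
Next, select each $i\in I_e$ independently with probability $\nu_i$. The probability that no class contains two selected indices equals $\exp(\Lambda_e)/\prod_{i\in I_e}(1+\gamma_i)$. By the union bound, it is at least $1-C_e\ge\frac34$. Thus $\Lambda_e\ge\sum_{i\in I_e}\log(1+\gamma_i)-1$. Combining these estimates with \eqref{eq:mu} and $x_i^2/\nu_i+\mu\nu_i\ge2\sqrt\mu\,x_i$ gives
\[
\me_e\ge(1-\delta)\sum_{v\in e}\big(\delta^2(X-\bar x_v)^2+2\sqrt\mu\,\bar x_v\big)-1
\ge2(1-\delta)\Big(2\sqrt\mu\,X-\frac\mu{\delta^2}\Big)-1.
\]
The right-hand side is positive for large $X$. We sum over at least $(1-\delta)d|V|/2$ edges and multiply by $\ell/d\ge(1-\delta)/d$. This yields \eqref{eq:no}.
\end{proof}

\section{Conclusions}
We determined how much global optimality the KKT conditions of EBF provide, and how much any polynomial-time algorithm can provide if $\mathrm P\ne\mathrm{NP}$. The answers are the two constants in \eqref{eq:rho}. For convex hyperpriors they depend only on the slope at zero, and their quotient grows like $\frac12\log\kappa$. The results give a further reason for the choice of the half-Laplace hyperprior in \cite{LDZ}, and they suggest starting PALM from the convex program \eqref{eq:U}.

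Our bounds concern the normalized cost in the worst case over operators, and they are not bounds on the reconstruction error. The lower bounds do not apply when $\F^\top\F$ is diagonal, as in the deblurring tests of \cite{LDZ}, because the problem then separates. It remains open to find the constants for structured operators, such as blurring in a wavelet frame. For nonlinear concave hyperpriors, we proved sharpness for KKT points only, and the exact ratio for local minimizers is also open.

\end{document}
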